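\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\dom}{dom}

\title{A short proof of polynomial iISS, with the sharp rate, for Timoshenko equations with disturbances and infinite history memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo and Zheng recently obtained integral input-to-state stability (iISS) estimates for a Timoshenko beam with equal wave speeds, infinite history memory and distributed disturbances. This paper gives a short, self-contained proof of their polynomial iISS (PiISS) and exponential iISS (EiISS) estimates. A multiplier with explicit polynomial weights removes all boundary terms, and one time-weighted estimate replaces the nonlinear differential inequalities. The argument raises the PiISS exponent from $\frac{1}{4(\delta_1-1)}$ to the optimal value $\frac{2-\delta_1}{2(\delta_1-1)}$, where $\delta_1$ is the upper Tolksdorf index. Their theorem also asserts the exponent $\frac{1}{2(\delta_1-1)}$ for undisturbed solutions with bounded history. That assertion is false. We give a counterexample and determine exactly which histories produce this faster rate.
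\end{abstract}

\section{Introduction}

\subsection{Brief review of Timoshenko equations with memory}
The Timoshenko model couples a wave equation for the displacement of a beam to one for the rotation of its cross-sections. Ammar-Khodja, Benabdallah, Mu\~noz Rivera and Racke \cite{ABMR} showed that memory in the rotation alone stabilizes the beam when the two wave speeds agree. Infinite history was treated in \cite{MF} for exponentially decaying relaxation functions $g$, in \cite{MS} under the condition $g'\le-k_1g^p$ with $1\le p<3/2$, and in \cite{AAGM,GMS} for more general kernels. Under Dirichlet conditions, the multiplier that transfers damping to the displacement produces boundary values of the stresses. Two further multipliers are normally used to control them, both in Lyapunov proofs \cite{GZ,MS} and in the frequency-domain proof of \cite{CDP}.

The decay rate depends on the initial history as well as on $g$. Conti, Dell'Oro and Pata \cite{CDP} observed that the polynomial rate stated in \cite{MS} cannot hold for all finite-energy data. For an abstract viscoelastic equation with bounded history and a kernel proportional to $(1+s)^{-q}$, $q>2$, Youkana \cite{Y} obtained the energy exponent $q-1-1/q$. For such kernels, Bomisso \cite{B} recently obtained the exponent $\min\{\alpha,q\}$ when the energy inherited from the initial history is $O(t^{-\alpha})$. His result concerns undisturbed abstract systems that satisfy a multiplier hypothesis, and it is proved by two passes through a dyadic recursion. Our undisturbed exponents agree with his.

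\subsection{Input-to-state stability for PDEs}
Sontag's notion of iISS \cite{S} bounds the state by a decaying function of the initial data plus a function of an integral of the input; see \cite{MP} for infinite-dimensional systems. Wakaiki \cite{W} introduced a polynomial version in which the initial state is measured in a graph norm. Guo and Zheng \cite{GZ} formulated PiISS for the Timoshenko system using the state norm and a bound on the initial history. Their Theorem~1 is the subject of this paper.

\subsection{Challenges and contributions of the present paper}
Two steps account for the length of the proof in \cite{GZ}.
\begin{itemize}
\item The Lyapunov functional combines the energy with six auxiliary functionals. Its construction requires boundary estimates and the choice of ten parameters.
\item Polynomial decay is extracted by H\"older interpolation, a nonlinear comparison lemma, and a case distinction on the size of the disturbances. The argument is then repeated to improve the undisturbed rate.
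\end{itemize}
Our contributions are as follows.
\begin{itemize}
\item Four of the six functionals are replaced by one, whose weights are built from $x(1-x)$. No boundary term appears, and only three large constants are chosen.
\item We multiply the Lyapunov inequality by a power of $t+t_0$ and integrate once. This gives all the polynomial estimates, with or without disturbances, with no interpolation or iteration.
\item Three of the four estimates in \cite[Theorem~1]{GZ} are proved, the PiISS estimate with a better and optimal exponent. The remaining one cannot be proved as stated, because it is false. We prove it under a necessary and sufficient condition on the history.
\end{itemize}
Several ingredients are known. The history variable is due to Dafermos \cite{D}. The functionals $I_1,I_2$ below, and the unweighted densities in $I_3$, come from \cite{ABMR,MS,MR}. Cut-off functions have been used to avoid boundary terms in resolvent estimates \cite{AJMM}, and polynomial time weights are a classical device. The lower bound by the tail of the history is the argument of \cite[Section~4]{CDP}. The simplification lies in the choice of weights in Lemma~\ref{lem:I3} and in the one-step argument of Proposition~\ref{pro:decay}.

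\subsection{Organization of the paper}
Section~\ref{sec:main} states the problem and the theorem, and Section~\ref{sec:wp} recalls why the problem is well posed. Section~\ref{sec:aux} estimates three auxiliary functionals. Section~\ref{sec:iss} combines them and proves the theorem. Section~\ref{sec:end} concludes.

\medskip\noindent\textbf{Notation.} The norm and inner product of $L^2(0,1)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The space $\cM$ consists of the functions $\eta:(0,\infty)\to H_0^1(0,1)$ with
\[
\|\eta\|_\cM^2=\int_0^\infty g(s)\|\eta_x(s)\|^2\dd s<\infty .
\]
The letters $C,c,\mu$ denote positive constants depending only on the coefficients and on the objects in Assumption~\ref{as:g}. We write $A\simeq B$ if $cA\le B\le CA$.

\section{Problem formulation and main results}\label{sec:main}

\subsection{Problem formulation}
Let $\phi$ be the displacement and $\psi$ the rotation, with prescribed past $\psi(-s)=\psi_0(s)$ for $s\ge0$. In terms of the history variable
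\begin{equation}\label{eq:eta}
\eta^t(s)=\psi(t)-\psi(t-s),
\end{equation}
the system of \cite{GZ}, posed for $x\in(0,1)$ and $t,s>0$, is
\begin{equation}\label{eq:sys}
\begin{aligned}
&\rho_1\phi_{tt}-k(\phi_x+\psi)_x=f,\\
&\rho_2\psi_{tt}-\hat b\psi_{xx}-\int_0^\infty g(s)\eta^t_{xx}(s)\dd s+k(\phi_x+\psi)=h,\\
&\eta^t_t+\eta^t_s=\psi_t,\qquad \eta^t|_{s=0}=0,\\
&\phi=\psi=\eta^t=0\quad\text{at }x=0,1.
\end{aligned}
\end{equation}
Here $\rho_1,\rho_2,k,b>0$, $g_0=\int_0^\infty g(s)\dd s$ and $\hat b=b-g_0$. The state $X=(\phi,\phi_t,\psi,\psi_t,\eta^t)$ lies in $\cH=H_0^1\times L^2\times H_0^1\times L^2\times\cM$, with
\[
\|X\|_\cH^2=\|\phi_x\|^2+\|\phi_t\|^2+\|\psi_x\|^2+\|\psi_t\|^2+\|\eta^t\|_\cM^2 .
\]
The hypotheses are those of \cite{GZ}.

\begin{assumption}\label{as:speed}
$\rho_1/k=\rho_2/b$.
\end{assumption}

\begin{assumption}\label{as:g}
The function $g\in C^1[0,\infty)$ is positive, $g_0<b$, and $g'\le-k_0H(g)$ with $k_0>0$. The function $H\in C[0,\infty)\cap C^1(0,\infty)$ vanishes at $0$, is positive elsewhere, and satisfies Tolksdorf's condition
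\[
1\le\delta_0\le\frac{\tau H'(\tau)}{H(\tau)}\le\delta_1<\frac32,\qquad\tau>0.
\]
\end{assumption}

\begin{assumption}\label{as:data}
$X_0=X(0)\in\cH$, $m_0:=\sup_{s\ge0}\|\psi_{0x}(s)\|<\infty$, and $f,h\in L^2(0,\infty;L^2(0,1))$.
\end{assumption}

Put $p=\delta_1$ and, if $p>1$, put $q=1/(p-1)$, so that $q>2$. The function $\tau^{-p}H(\tau)$ is nonincreasing and $g\le g(0)$. Hence
\begin{equation}\label{eq:gp}
g'\le-k_1g^p,\qquad k_1=k_0H(g(0))\,g(0)^{-p}.
\end{equation}
Nothing else about $H$ will be used. For $p>1$, integrating $(g^{1-p})'\ge(p-1)k_1$ gives
\begin{equation}\label{eq:gq}
g(s)\le C(1+s)^{-q}.
\end{equation}

\subsection{Main results}
We measure the disturbances, and the part of the initial history still remembered at time $t$, by
\[
W(t)=\Big(\int_0^t\|f\|^2\dd\tau\Big)^{1/2}+\Big(\int_0^t\|h\|^2\dd\tau\Big)^{1/2},\qquad
R(t)=\int_0^\infty g(t+s)\|\psi_{0x}(s)\|^2\dd s .
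\]

\begin{definition}[\cite{GZ}]
System \eqref{eq:sys} is PiISS if
\[
\|X(t)\|_\cH\le\beta(\|X_0\|_\cH+m_0,t)+\theta_1\Big(\int_0^t\mu_1(\|f\|)\dd\tau\Big)+\theta_2\Big(\int_0^t\mu_2(\|h\|)\dd\tau\Big)
\]
for comparison functions $\theta_i\in\mathcal K_\infty$, $\mu_i\in\mathcal K$ and $\beta\in\mathcal{KL}$, where $\beta(r,t)=O(t^{-m})$ for some $m>0$. It is EiISS if one can take $\beta(r,t)=\theta_3(r)e^{-mt}$ with $\theta_3\in\mathcal K_\infty$.
\end{definition}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:speed}--\ref{as:data}, the following hold for all $t\ge0$.
\begin{enumerate}
\item[\rm(i)] If $1<\delta_1<3/2$, then \eqref{eq:sys} is PiISS, and
\begin{equation}\label{eq:piiss}
\|X(t)\|_\cH\le C(\|X_0\|_\cH+m_0)(1+t)^{-(q-1)/2}+CW(t).
\end{equation}
\item[\rm(ii)] If $\delta_1=1$, then \eqref{eq:sys} is EiISS, and
\begin{equation}\label{eq:eiiss}
\|X(t)\|_\cH\le C\|X_0\|_\cH\,e^{-\mu t}+CW(t).
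\end{equation}
\item[\rm(iii)] Let $1<\delta_1<3/2$ and $K^2=\sup_{\tau\ge0}(1+\tau)^qR(\tau)$. If $K<\infty$, then
\begin{equation}\label{eq:fast}
\|X(t)\|_\cH\le C(\|X_0\|_\cH+K)(1+t)^{-q/2}+CW(t).
\end{equation}
If $K=\infty$, then $\|X(t)\|_\cH$ is not $O(t^{-q/2})$.
\item[\rm(iv)] For every $\delta_1\in(1,3/2)$ there are an admissible kernel and smooth admissible data for which, with $f=h=0$,
\[
\|X(t)\|_\cH\ge c(1+t)^{-(q-1)/2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:compare}
Since $q>2$, we have $\frac{q-1}{2}>\frac q4=\frac1{4(\delta_1-1)}$. Thus (i) implies the PiISS estimate of \cite[Theorem~1]{GZ}. Part (ii) contains both of its exponential estimates. Its remaining assertion is that, for $f=h=0$,
\begin{equation}\label{eq:false}
\|X(t)\|_\cH\le C(\|X_0\|_\cH+m_0)(1+t)^{-q/2}.
\end{equation}
Part (iv) disproves this, and (iii) is the corrected statement. In the proof of \eqref{eq:false} in \cite{GZ}, a bound is derived for $\int_0^t\|\eta_x^t(s)\|^2\dd s$ and then used for $\int_0^\infty\|\eta_x^t(s)\|^2\dd s$. The latter integral can be infinite.
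\end{remark}

\section{Well-posedness analysis}\label{sec:wp}
This section is standard and is included for completeness. We first normalize the coefficients. Use $\sqrt{k/\rho_1}\,t$ as the new time, and divide the first two equations of \eqref{eq:sys} by $k$ and $b$, respectively. This rescales $g,f,h$, preserves the form of \eqref{eq:gp}, and changes only the constants in our estimates. By Assumption~\ref{as:speed}, the system becomes
\begin{equation}\label{eq:norm}
u_t=S_x+f,\qquad S_t=u_x+v,\qquad v_t=M_x-\kappa S+h,\qquad \eta_t=v-\eta_s ,
\end{equation}
where $\kappa=k/b$, now $\hat b=1-g_0>0$, and
\[
u=\phi_t,\qquad v=\psi_t,\qquad S=\phi_x+\psi,\qquad z=\int_0^\infty g\eta\dd s,\qquad M=\hat b\psi_x+z_x .
\]
Set
\[
e=\|u\|^2+\|S\|^2+\|v\|^2+\|\psi_x\|^2,\qquad
2E=\kappa\|u\|^2+\kappa\|S\|^2+\|v\|^2+\hat b\|\psi_x\|^2+\|\eta\|_\cM^2 .
\]
By Poincar\'e's inequality, $E\simeq e+\|\eta\|_\cM^2\simeq\|X\|_\cH^2$. The system reads $X'=\cA X+(0,f,0,h,0)$, where
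\begin{gather*}
\cA(\phi,u,\psi,v,\eta)=(u,\;S_x,\;v,\;M_x-\kappa S,\;v-\eta_s),\\
\dom\cA=\{X\in\cH:\ u,v\in H_0^1,\ \ S,M\in H^1,\ \ \eta_s\in\cM,\ \ \eta(0)=0\}.
\end{gather*}

\begin{proposition}\label{pro:wp}
For $X_0\in\cH$ and $f,h\in L^2(0,T;L^2)$ there is a unique mild solution $X\in C([0,T];\cH)$, and it depends continuously on these data. If $X_0$ lies in the dense subspace $\dom\cA$ and $f,h\in C^1([0,T];L^2)$, the solution is strong: $X\in C^1([0,T];\cH)\cap C([0,T];\dom\cA)$.
\end{proposition}

\begin{proof}
A dissipative operator $\cA$ on a Hilbert space, with $I-\cA$ onto, is densely defined and generates a contraction semigroup \cite[Chapter~1, Theorems~4.3 and~4.6]{P}. The proposition then follows from Duhamel's formula and \cite[Chapter~4, Corollary~2.5]{P}. We check the two conditions in the norm $\sqrt{2E}$.

\emph{Step 1: dissipativity.} Let $X\in\dom\cA$. The integrable function $g\|\eta_x\|^2$ tends to zero along a sequence $s_n\to\infty$, and so does $g\|\eta_x\|$. Integration by parts on $(0,s_n)$ gives, in the limit,
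\begin{equation}\label{eq:parts}
2\langle\eta_s,\eta\rangle_\cM=D:=-\int_0^\infty g'\|\eta_x\|^2\dd s,\qquad
-\int_0^\infty g\eta_s\dd s=r:=\int_0^\infty g'\eta\dd s .
\end{equation}
The last integral converges in $H_0^1$ because $\int_0^\infty|g'|\,\|\eta_x\|\dd s\le\sqrt{g(0)D}$. The other terms of $\langle\cA X,X\rangle$ cancel after integration by parts in $x$. Hence $\langle\cA X,X\rangle=-D/2\le0$.

\emph{Step 2: surjectivity.} Three components of $X-\cA X=(f_1,\dots,f_5)\in\cH$ are solved by
\[
u=\phi-f_1,\qquad v=\psi-f_3,\qquad \eta(s)=(1-e^{-s})v+\int_0^se^{\sigma-s}f_5(\sigma)\dd\sigma .
\]
The integral term belongs to $\cM$, by the monotonicity of $g$ and Young's convolution inequality. Thus $M$ equals $b_1\psi_x$ plus a known $L^2$ function, where $b_1=\hat b+\int_0^\infty g(s)(1-e^{-s})\dd s>0$. The remaining equations are
\[
\kappa(\phi-S_x)=\kappa(f_1+f_2),\qquad \psi-M_x+\kappa S=f_3+f_4 .
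\]
Their quadratic form $\kappa\|\phi\|^2+\|\psi\|^2+\kappa\|S\|^2+b_1\|\psi_x\|^2$ is coercive on $H_0^1\times H_0^1$, so the Lax--Milgram theorem provides a solution. The equations then give $S_x,M_x\in L^2$ and $\eta_s=v+f_5-\eta\in\cM$. Hence $X\in\dom\cA$.
\end{proof}

For a strong solution, integration along characteristics recovers \eqref{eq:eta}, with $\psi_0=\psi(0)-\eta^0$. Moreover, \eqref{eq:parts} and $\hat b+g_0=1$ give
\begin{equation}\label{eq:basic}
E'=-\tfrac12D+\kappa(f,u)+(h,v),\qquad z_t=g_0v+r,\qquad M_t=v_x+r_x .
\end{equation}

\section{Construction of auxiliary functionals}\label{sec:aux}
Throughout this section $X$ is a strong solution, so $u,v,S,M\in C^1([0,T];L^2)\cap C([0,T];H^1)$. Let
\[
\theta(x)=x(1-x),\qquad \bar\psi=\int_0^1\psi\dd x,\qquad w(x)=x\bar\psi-\int_0^x\psi\dd y ,
\]
and define
\begin{gather*}
I_1=-(v,z),\qquad I_2=(v,\psi)+\kappa(u,w),\\
I_3=\int_0^1\Big[\,8\theta\theta_x\,uS+\frac{24}{\kappa}\,\theta\,(uM+vS)-3u\phi\,\Big]\dd x .
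\end{gather*}
Since $\|z_x\|\le\sqrt{g_0}\,\|\eta\|_\cM$, each of them satisfies $|I_j|\le CE$. All errors due to the memory and the disturbances will be bounded by a multiple of
\[
\Delta=\sqrt{ed}+d,\qquad\text{where}\quad d=D+F,\quad F=\|f\|^2+\|h\|^2 .
\]

\begin{lemma}\label{lem:small}
The $L^2$ norms of $z,z_x,r,r_x,f,h$ are at most $C\sqrt d$, and those of $\phi,\psi,w$ are at most $C\sqrt e$. Also, $\|M\|\le\|\psi_x\|+C\sqrt d$.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality and \eqref{eq:gp} give
\[
\|r_x\|^2\le g(0)D,\qquad
\|z_x\|^2\le D\int_0^\infty\frac{g^2}{|g'|}\dd s\le\frac D{k_1}\int_0^\infty g^{2-p}\dd s .
\]
The last integral equals $g_0$ if $p=1$. If $p>1$, it is finite because $g^{2-p}\le C(1+s)^{1-q}$ and $q>2$. The rest follows from the definitions and Poincar\'e's inequality.
\end{proof}

The first two functionals damp the rotation.

\begin{lemma}\label{lem:I12}
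We have
\[
I_1'\le-g_0\|v\|^2+C\Delta,\qquad I_2'\le-\hat b\|\psi_x\|^2+C\sqrt e\,\|v\|+C\Delta .
\]
\end{lemma}

\begin{proof}
The functions $z,\psi,w$ vanish at $x=0,1$. Hence \eqref{eq:norm} and \eqref{eq:basic} give
\begin{align*}
I_1'&=-g_0\|v\|^2-(v,r)+(M,z_x)+(\kappa S-h,z),\\
I_2'&=-\hat b\|\psi_x\|^2-\kappa(S,\psi+w_x)+\|v\|^2+\kappa(u,w_t)-(z_x,\psi_x)+(h,\psi)+\kappa(f,w).
\end{align*}
Now $\psi+w_x=\bar\psi$ and $\int_0^1S\dd x=\bar\psi$, so $(S,\psi+w_x)=\bar\psi^2\ge0$. Also $\|w_t\|\le2\|v\|$. Lemma~\ref{lem:small} bounds the remaining terms.
\end{proof}

The third functional transfers the damping to the displacement.

\begin{lemma}\label{lem:I3}
We have
\[
I_3'\le-e+C\sqrt e\,(\|\psi_x\|+\|v\|)+C\Delta .
\]
\end{lemma}

\begin{proof}
Equations \eqref{eq:norm} and \eqref{eq:basic} yield three local identities:
\begin{align*}
(uS)_t&=\tfrac12(u^2+S^2)_x+\{uv+fS\},\\
(uM+vS)_t&=-\kappa S^2+\{(SM+uv)_x+v^2+ur_x+fM+hS\},\\
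(u\phi)_t&=(S\phi)_x+u^2-S^2+\{S\psi+f\phi\}.
\end{align*}
The equality of the wave speeds is what makes $uv_x+vu_x$ an exact derivative in the second one. Multiply the identities by $8\theta\theta_x$, $24\theta/\kappa$ and $-3$, add them, and integrate by parts in $x$. There are no boundary terms, since $\theta$ and $\phi$ vanish at $x=0,1$.

The integral of $\theta(SM+uv)_x$ equals that of $-\theta_x(SM+uv)$. So, by Lemma~\ref{lem:small}, the terms in braces contribute at most $C\sqrt e\,(\|\psi_x\|+\|v\|)+C\Delta$. Since $(\theta\theta_x)_x=1-6\theta$, the other terms contribute
\[
\int_0^1\big[-4(1-6\theta)(u^2+S^2)-24\theta S^2-3u^2+3S^2\big]\dd x
=-\int_0^1\big[(7-24\theta)u^2+S^2\big]\dd x .
\]
As $\theta\le1/4$, this is at most $-\|u\|^2-\|S\|^2\le-e+\sqrt e\,(\|\psi_x\|+\|v\|)$.
\end{proof}

\section{iISS assessment}\label{sec:iss}

\subsection{Construction of the Lyapunov functional}

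\begin{proposition}\label{pro:L}
There is a quadratic functional $L\simeq\|X\|_\cH^2$ such that, along strong solutions,
\begin{equation}\label{eq:L}
L'\le-e-D+CF .
\end{equation}
\end{proposition}

\begin{proof}
Let $I=N_1I_1+N_2I_2+I_3$. By Lemmas \ref{lem:I12} and \ref{lem:I3},
\begin{align*}
I'\le-e&+\big[C\sqrt e\,\|\psi_x\|-N_2\hat b\|\psi_x\|^2\big]\\
&+\big[C(1+N_2)\sqrt e\,\|v\|-N_1g_0\|v\|^2\big]+C(1+N_1+N_2)\Delta .
\end{align*}
Choose $N_2$, and then $N_1$, so large that each bracket is at most $e/4$. The last term is at most $e/4+C_0d$ for some constant $C_0$. Hence $I'\le-e/4+C_0(D+F)$.

Put $L=NE+8I$, with $N\ge16C_0+2$ so large that $L\simeq E$. By \eqref{eq:basic},
\[
L'\le-2e-D+8C_0F+CN\sqrt{eF},
\]
and Young's inequality gives \eqref{eq:L}.
\end{proof}

\subsection{Stability analysis}
One estimate contains all the polynomial rates.

\begin{proposition}\label{pro:decay}
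Let $1<p<3/2$. Every mild solution satisfies, for all $T\ge0$,
\begin{equation}\label{eq:master}
cR(T)\le\|X(T)\|_\cH^2\le\frac{C\|X_0\|_\cH^2}{(1+T)^q}+\frac{C}{(1+T)^{q+1}}\int_0^T(1+t)^qR(t)\dd t+CW(T)^2 .
\end{equation}
\end{proposition}

\begin{proof}
Since $\psi_0=\psi(0)-\eta^0$ and $g$ is nonincreasing, $R(t)^{1/2}$ is a seminorm of $X_0$, bounded by $C\|X_0\|_\cH$ uniformly in $t$. By Proposition~\ref{pro:wp} and density, it therefore suffices to treat strong solutions.

For $s>t$ we have $\eta^t(s)+\psi_0(s-t)=\psi(t)$. This gives both
\[
R(t)\le2g_0\|\psi_x\|^2+2\|\eta^t\|_\cM^2\qquad\text{and}\qquad
\int_t^\infty g\|\eta^t_x\|^2\dd s\le2g_0\|\psi_x\|^2+2R(t).
\]
The first inequality is the lower bound in \eqref{eq:master}. The second shows that, for some constant $C_1\ge1$,
\begin{equation}\label{eq:split}
L\le C_1\Big(e+\int_0^tg\|\eta_x^t\|^2\dd s+R\Big).
\end{equation}

Let $\omega(t)=(t+t_0)^{q+1}$ with $t_0=C_1(q+1)$, so that $C_1\omega'\le\omega$. Apply Young's inequality $t_0y\le k_1y^p+C$ to $y=(t+t_0)^qg(s)$. Since $qp=q+1$, it follows from \eqref{eq:gp} that
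\[
C_1\omega'(t)g(s)\le k_1\omega(t)g(s)^p+C\le-\omega(t)g'(s)+C .
\]
With \eqref{eq:split}, this gives
\[
\omega'L\le\omega\,(e+D)+C\int_0^t\|\eta_x^t\|^2\dd s+C_1\omega'R .
\]
Adding $\omega$ times \eqref{eq:L}, we obtain
\begin{equation}\label{eq:weighted}
(\omega L)'\le C\int_0^t\|\eta_x^t\|^2\dd s+C_1\omega'R+C\omega F .
\end{equation}
By \eqref{eq:eta}, Fubini's theorem, and \eqref{eq:L} integrated over $(0,T)$,
\begin{align*}
\int_0^T\!\!\int_0^t\|\eta_x^t\|^2\dd s\dd t
&\le2\int_0^T\!\!\int_0^t\big(\|\psi_x(t)\|^2+\|\psi_x(\tau)\|^2\big)\dd\tau\dd t\\
&=2T\int_0^T\|\psi_x\|^2\dd t\le2T\big(L(0)+CW(T)^2\big).
\end{align*}
Integrating \eqref{eq:weighted} and using $T\le\omega(T)$, we arrive at
\[
\omega(T)L(T)\le C(1+T)L(0)+C_1\int_0^T\omega'R\dd t+C\omega(T)W(T)^2 .
\]
Division by $\omega(T)$ proves the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Case 1: $1<\delta_1<3/2$.} Suppose that $R(t)\le A^2(1+t)^{-\alpha}$ for some $\alpha\le q$. Then \eqref{eq:master} gives
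\[
\|X(t)\|_\cH\le C(\|X_0\|_\cH+A)(1+t)^{-\alpha/2}+CW(t).
\]
By \eqref{eq:gq}, $R(t)\le m_0^2\int_t^\infty g\dd s\le Cm_0^2(1+t)^{1-q}$. So we may take $\alpha=q-1$ and $A=Cm_0$, which proves (i). Taking $\alpha=q$ and $A=K$ proves \eqref{eq:fast}. The lower bound in \eqref{eq:master} gives the converse in (iii).

For (iv), work in the original units. Take $H(\tau)=\tau^p$ and $g(s)=\gamma(1+s)^{-q}$ with $0<\gamma<b(q-1)$. Then $g_0<b$ and $g'=-q\gamma^{-1/q}g^p$, so Assumption~\ref{as:g} holds with $\delta_0=\delta_1=p$. Choose
\[
\phi(0)=\phi_t(0)=\psi_t(0)=0,\qquad \psi_0(x,s)=\sin\pi x\quad\text{for all }s\ge0 .
\]
Then $\eta^0=0$ and Assumption~\ref{as:data} holds; in fact $X_0\in\dom\cA$. For these data
\[
R(t)=\frac{\pi^2\gamma}{2(q-1)}(1+t)^{1-q},
\]
and the lower bound in \eqref{eq:master} proves (iv).

\textbf{Case 2: $\delta_1=1$.} Now \eqref{eq:gp} gives $D\ge k_1\|\eta\|_\cM^2$, so \eqref{eq:L} becomes $L'\le-2\mu L+CF$. Hence $L(t)\le e^{-2\mu t}L(0)+CW(t)^2$. This proves \eqref{eq:eiiss} for strong solutions, and for mild solutions by density.
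\end{proof}

\begin{remark}
Take $\rho_1=\rho_2=k=b=1$ and $g(s)=(1+s)^{-3}$. The solution in (iv) then has $\|X(t)\|_\cH\simeq(1+t)^{-1}$, whereas \eqref{eq:false} predicts $O(t^{-3/2})$.
\end{remark}

\begin{remark}
By \eqref{eq:gq}, $K^2\le C\int_0^\infty\|\psi_{0x}(s)\|^2\dd s$. So \eqref{eq:false} becomes true when the supremum norm $m_0$ of the history is replaced by its $L^2$ norm in time. For a fixed kernel, \eqref{eq:false} holds as written if and only if $\int_t^\infty g\dd s=O(t^{-q})$. Indeed, this condition gives $K\le Cm_0$, and a constant history shows by (iii) that it is necessary.
\end{remark}

\section{Conclusion}\label{sec:end}
The PiISS and EiISS estimates of Guo and Zheng follow from three auxiliary functionals without boundary terms and one time-weighted integration. For bounded histories, the optimal exponent for the state norm is $\frac{2-\delta_1}{2(\delta_1-1)}$. An undisturbed solution decays with the faster exponent $\frac1{2(\delta_1-1)}$ exactly when $R(t)^{1/2}$ does. Equality of the wave speeds is used essentially only in Lemma~\ref{lem:I3}, and the restriction $\delta_1<3/2$ enters the upper estimates through Lemma~\ref{lem:small}. Unequal wave speeds are not addressed here.

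\end{document}
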